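# The Min–Max Complexity of Stochastic Fixed-Point Problems with Intermittent Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ machines that seek a fixed point of a nonexpansive operator from noisy evaluations, in $R$ communication rounds of $K$ local evaluations each. We determine the min–max error up to logarithmic factors. If each sample is evaluated once, no algorithm improves on the better of minibatching and using a single machine. This holds for all randomized algorithms, even when the noise is additive, isotropic and Gaussian. If nonexpansive samples can be evaluated at two points, logarithmically many rounds are enough to remove the cost of communication. We also show that convex minimization behaves differently: under Gaussian noise, local steps beat both baselines by a polynomial factor.

## 1 Introduction

Many learning problems are solved by machines that compute quickly but can communicate only rarely. The usual remedy is to let each machine take many stochastic steps between two synchronizations. It is a basic question whether these *local steps* improve on two simple baselines: minibatching, where all queries of a round are made at one point, and ignoring all machines but one.

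For smooth convex minimization, Woodworth et al. (2021) proved that they do not, up to logarithmic factors. Their oracle withholds the next useful direction on most calls and amplifies it on the others, so its noise is tailored to the query. They left open whether the answer changes when individual samples are regular, or when a sample can be accessed repeatedly. For nonconvex minimization, repeated access is known to help (Patel et al., 2022), and Novoselov et al. (2026b) study the role of the oracle under interpolation.

The same questions arise for games, monotone equations and other problems that are solved by fixed-point iterations and have no objective function. Local methods for variational inequalities have been analyzed by Zhang et al. (2024) and Wang & Kale (2026). Novoselov et al. (2026a) obtain optimal rates under relaxations of the bounded variance assumption. Dvinskikh et al. (2026) treat affine problems, with depth and communication lower bounds for zero-respecting algorithms. For Q-learning, Salgia & Chi (2024) prove a round lower bound within a class of local update rules.

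Arguments that withhold coordinates do not apply to additive Gaussian noise, where every reply carries some information on the next direction. To our knowledge, no cost of communication has been established for this noise, and the min–max complexity with nonexpansive samples has remained open.

### 1.1 Contributions

Let $\mathcal T$ be a nonexpansive operator on $\mathbb R^d$ with a fixed point $x^\star$ such that $\|x^\star\|\le D$. It is accessed through random operators $\mathcal T_\xi$ satisfying, for every $x$,
$$\mathbb E\,\mathcal T_\xi(x)=\mathcal T(x),\qquad \mathbb E\|\mathcal T_\xi(x)-\mathcal T(x)\|^2\le\sigma^2 ,$$
where $D,\sigma>0$ are known. We consider three noise models, each contained in the previous one:

- *Bounded variance:* nothing else is assumed.
- *Nonexpansive samples:* every $\mathcal T_\xi$ is nonexpansive.
- *Gaussian noise:* $\mathcal T_\xi=\mathcal T+\xi$, with $\xi\sim\mathcal N(0,\sigma^2I/d)$.

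In each of $R$ rounds, each of $M$ machines makes $K$ successive calls. Every call draws a fresh sample $\xi$. A *one-point* call returns $\mathcal T_\xi(x)$, and a *two-point* call returns $(\mathcal T_\xi(x),\mathcal T_\xi(x'))$.

We write $u\prec t$ if call $u$ belongs to an earlier round than call $t$, or precedes it on the same machine. The query of $t$ may be any measurable function of a shared random seed and the replies to the calls $u\prec t$. The output $\hat x$ may depend on the seed and all replies. The *min–max error* is the smallest worst-case value of $\mathbb E\|\hat x-\mathcal T(\hat x)\|$ that can be guaranteed in every dimension.

Define
$$\varepsilon_2=\frac D{KR}+\min\Big\{D,\frac\sigma{\sqrt{MKR}}\Big\},\qquad \varepsilon_1=\varepsilon_2+\min\Big\{\frac DR,\frac\sigma{\sqrt{KR}}\Big\}.$$
We prove the following.

1. With one-point calls, the min–max error is $\varepsilon_1$ up to logarithmic factors, in all three models. The lower bound under Gaussian noise is our main result.
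2. With two-point calls and nonexpansive samples, it is $\varepsilon_2$ up to logarithmic factors, as soon as $R$ is logarithmically large.
3. For gradient operators, Gaussian noise is strictly easier than general noise: the lower bound of Woodworth et al. (2021) does not extend to it.

Thus, for fixed-point problems, regularity of the samples alone does not make local steps useful. Regularity together with repeated access does.

### 1.2 Mathematical Background

We set $G=\mathrm{Id}-\mathcal T$ and $G_\xi=\mathrm{Id}-\mathcal T_\xi$. The operator $\mathcal T$ is nonexpansive, that is, 1-Lipschitz continuous, if and only if $G$ is $\frac12$-cocoercive:
$$\tfrac12\|G(x)-G(y)\|^2\le\langle G(x)-G(y),x-y\rangle\quad\text{for all }x,y. \tag{1}$$
In that case $G$ is monotone and 2-Lipschitz continuous (Bauschke & Combettes, 2017). By rescaling, our results cover all cocoercive equations.

Throughout, $\Lambda=1+\log M$ and $\ell=\lceil\log_2(2KR)\rceil$. The letters $c$ and $C$ denote positive universal constants.

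## 2 The Complexity with One Evaluation per Sample

### 2.1 Nonexpansive operators

**Theorem 2.1 (Cost of communication).** *Let $d\ge C(\Lambda R)^3$ and*
$$\varepsilon=\frac1{1200}\min\Big\{\frac D{\Lambda R},\frac\sigma{\sqrt{KR}}\Big\}.$$
*For every one-point algorithm, there is a nonexpansive $\mathcal T$ on $\mathbb R^d$, with a fixed point of norm at most $D$, such that under Gaussian noise, with probability at least $1/2$,*
$$\|G(\hat x)\|\ge\varepsilon\qquad\text{and}\qquad\sup_{\|z\|\le D}\langle G(z),\hat x-z\rangle\ge\frac{\varepsilon D}{75}.$$

The matching upper bound uses recursive regularization, due to Allen-Zhu (2018) and extended to saddle-point problems by Chen & Luo (2024).

> **Algorithm 1: Recursive regularization**
>
> Set $z_0=0$, $G_0=G$, $\lambda_0=0$. For $s=1,\dots,S$:
> 1. Set $\lambda_s=2^{s-S}$ and $G_s(x)=G_{s-1}(x)+(\lambda_s-\lambda_{s-1})(x-z_{s-1})$.
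> 2. Starting from $z_{s-1}$, compute an approximate zero $z_s$ of $G_s$.
>
> Output $z_S$.

**Theorem 2.2 (Min–max error, one-point calls).** *In each of the three noise models, the min–max error lies between $c\,\varepsilon_1/\Lambda$ and $C\ell^{3/2}\varepsilon_1$. The upper bound is attained by returning $0$, or by Algorithm 1 with plain stochastic steps, run on one machine or with minibatches.*

All proofs are in the supplementary material.

**Remark 2.3 (The hard operator).** The operator hides a chain of random orthonormal directions, and a query aligned with one direction reveals the next. A machine that holds a poor estimate of a direction could compensate by making its query very long. We prevent this by letting the chain share a bounded budget with a term that responds to the noise contained in the query. The signal on the next direction is then controlled by the *correlation* of the query with the hidden directions, whatever its length. As a result, one round advances by only $O(\Lambda)$ links.

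Chains with graded offsets go back to Nemirovski (1994). The additional term plays the role of the wall function of Bubeck et al. (2019). Tracking correlations through information inequalities is in the spirit of Simchowitz et al. (2018).

**Remark 2.4 (Variational inequalities).** The second quantity in Theorem 2.1 is the usual gap function. Stochastic mirror-prox has expected gap $O(D^2/N+\varsigma D/\sqrt N)$ after $N$ steps with variance $\varsigma^2$ (Juditsky et al., 2011). Applying it to the two baselines shows that our communication term is also tight, up to the factor $\Lambda$, for Lipschitz monotone variational inequalities.

### 2.2 Contractive operators

**Theorem 2.5 (Rounds needed for a speedup).** *Let $\kappa\ge2400\Lambda R$ and $d\ge C(\Lambda R)^3$. For every one-point algorithm, there is a $(1-1/\kappa)$-contractive operator on $\mathbb R^d$, with fixed point $y$ of norm at most $D$, such that under Gaussian noise, with probability at least $1/2$,*
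$$\|\hat x-y\|\ge\frac16\min\Big\{D,\frac{\kappa\sigma}{2400\sqrt{KR}}\Big\}.$$

**Remark 2.6 (A threshold).** With $N\ge2\lceil\kappa\rceil$ sequential steps of variance $\varsigma^2$, the stochastic iteration reaches distance $O(De^{-cN/\kappa}+\kappa\varsigma/\sqrt N)$; see Section A. So, when $KR$ is large, one machine already matches Theorem 2.5, and the others bring at most a constant factor. Once $R$ exceeds $\kappa$ by a logarithmic factor, minibatching gains the full factor $\sqrt M$.

## 3 A Communication-Efficient Method with Two Evaluations per Sample

With two-point calls, we solve the subproblems of Algorithm 1 by variance reduction (Johnson & Zhang, 2013; Palaniappan & Bach, 2016). As in Lee et al. (2017), all machines compute an anchor value and one machine takes the local steps. Note that $G_s-G$ is a known affine map.

> **Algorithm 2: One variance-reduced epoch for $G_s$, started at $z$**
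>
> 1. Every machine makes $N$ calls at $z$. Let $\bar g$ be the average of the $MN$ values $G_\xi(z)$.
> 2. One machine sets $x^0=z$ and, for $k=0,\dots,N-1$, with a fresh sample each time,
> $$x^{k+1}=x^k-\tfrac1{288}\big(G_\xi(x^k)-G_\xi(z)+\bar g+(G_s-G)(x^k)\big).$$
> 3. Return one of $x^0,\dots,x^{N-1}$, chosen uniformly at random.

**Theorem 3.1 (Min–max error, two-point calls).** *Suppose that $R\ge4\ell$. With nonexpansive samples, the min–max error lies between $c\,\varepsilon_2$ and $C\ell^{3/2}\varepsilon_2$.*

**Remark 3.2 (Comparison).** The rate $\varepsilon_2$ depends on $K$ and $R$ only through $KR$, so communicating after every call would not improve it. The second evaluation can square the error: for $D=\sigma=1$, $M=K$ and $R=C\log K$, we have $\varepsilon_1\approx K^{-1/2}$ and $\varepsilon_2\approx K^{-1}$, up to logarithmic factors.

## 4 An Accelerated Local Method for Gradient Operators

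We return to one-point calls. Let $G=\nabla f$, with $f$ convex and 1-smooth, and consider the regime
$$D=\sigma=1,\qquad M=R\ge2,\qquad K=R^3. \tag{2}$$
Under bounded variance, Theorem 1 of Woodworth et al. (2021) gives the worst-case lower bound $\mathbb Ef(\hat x)-\min f\ge c/(\Lambda R)^2$ in this regime. Under Gaussian noise, the following method does better.

> **Algorithm 3: Accelerated local method**
>
> Set $\omega=\sqrt R$ and $\eta=3R^{-5/2}\log R$.
>
> A *round at $y$* is as follows. Every machine starts from $y$ and takes $K$ steps $x\leftarrow x-\eta\big(G_\xi(x)+(x-y)/\omega\big)$. The average of the final points is $\bar x(y)$.
>
> Set $z_0=\bar z_0=0$, and let $\Pi$ be the projection onto the unit ball. For $r=1,\dots,R-1$, with $\alpha_r=2/(r+1)$:
> 1. $y_r=(1-\alpha_r)\bar z_{r-1}+\alpha_rz_{r-1}$.
> 2. $z_r=\Pi\big(z_{r-1}-\frac r4(y_r-\bar x(y_r))\big)$.
> 3. $\bar z_r=(1-\alpha_r)\bar z_{r-1}+\alpha_rz_r$.
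>
> Output $\hat x=\bar x(\bar z_{R-1})$.

**Theorem 4.1 (Gradient operators).** *In the regime (2), under Gaussian noise and in every dimension, Algorithm 3 satisfies*
$$\mathbb Ef(\hat x)-\min f\le CR^{-5/2}\log^2R .$$

**Remark 4.2 (Role of the potential).** The local steps form a Langevin algorithm, so their average estimates the gradient of a convex function, the local entropy of Chaudhari et al. (2017). The server can therefore use acceleration. Since $f(\hat x)-\min f$ bounds the gap function, Theorems 2.1 and 4.1 separate the two classes in the regime (2). The gap is $\tilde O(R^{-5/2})$ for gradient operators and $\Omega(R^{-2})$ for cocoercive ones.

## 5 Conclusion

We have determined the min–max error of stochastic fixed-point problems with intermittent communication, up to logarithmic factors. With one evaluation per sample, the two baselines are optimal even under Gaussian noise. With two evaluations of nonexpansive samples, communication is almost free.

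Three questions remain open: the exact logarithmic factors, two-point calls with fewer than $4\ell$ rounds, and the optimal rate for gradient operators under Gaussian noise. For the last one, Theorem 4.1 gives only a separation.

# Supplementary material

## A Notations and Basic Facts

We write $t_+=\max(t,0)$ and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Donsker–Varadhan inequality.** For probability measures $\mathbb P,\mathbb Q$ and a bounded random variable $X$,
$$\mathbb E_{\mathbb P}X\le \mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^X. \tag{3}$$

**Random subspaces.** Let $0\le j<n\le d/2$. Let $\rho$ be the norm of the projection of a fixed unit vector of $\mathbb R^{d-j}$ onto a uniformly random subspace of dimension $n-j$. Then $\rho^2$ has a Beta law, and
$$\mathbb E\rho^{2m}=\prod_{l=0}^{m-1}\frac{n-j+2l}{d-j+2l}\le\mathbb E\,(2\chi_n^2/d)^m .$$
Summing the exponential series gives
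$$\mathbb E\,e^{d\rho^2/8}\le\mathbb E\,e^{\chi_n^2/4}=2^{n/2}. \tag{4}$$

**Technical Lemma 1.** *Let $H$ be $\lambda$-strongly monotone, with $0<\lambda\le1$ and zero $y$. Suppose that $\|H(x)\|^2\le4\langle H(x),x-y\rangle$ for all $x$. Let $x^{k+1}=x^k-\eta_kg^k$, where $\eta_k=2/(\lambda k+8)$ and $g^k$ is a conditionally unbiased estimate of $H(x^k)$ with variance at most $\varsigma^2$. Then*
$$\mathbb E\|x^N-y\|^2\le\frac{64\|x^0-y\|^2}{\lambda^2N^2}+\frac{4\varsigma^2}{\lambda^2N}.$$

*Proof.* Let $e_k=\mathbb E\|x^k-y\|^2$. Expanding the square, for any stepsize $\eta_k\le1/4$,
$$e_{k+1}\le(1-\eta_k\lambda)e_k+\eta_k^2\varsigma^2. \tag{5}$$
With $t=k+8/\lambda$, this implies $t(t-1)e_{k+1}\le(t-1)(t-2)e_k+4\varsigma^2/\lambda^2$. We sum over $k<N$. ∎

If $\mathcal T$ is $(1-1/\kappa)$-contractive, the lemma applies to $H=G$ with $\lambda=1/\kappa$. By (5), $N\ge\kappa$ steps of size $1/4$ give mean squared error at most $e^{-N/(4\kappa)}D^2+\kappa\varsigma^2/4$. Another $N$ steps as in the lemma give $64e^{-N/(4\kappa)}D^2+20\kappa^2\varsigma^2/N$. This is the bound used in Remark 2.6.

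## B Analysis of the Hard Operator

### B.1 Construction and main lemmas

Fix $n\ge2$ and orthonormal vectors $v_1,\dots,v_n\in\mathbb R^d$. Set
$$\gamma=\frac1{4n},\qquad\beta=\frac\gamma{14},\qquad b_i=2-i\gamma\in[7/4,2).$$
We write $x_i=\langle x,v_i\rangle$, and $x_\perp$ for the component of $x$ orthogonal to all the $v_i$. For $0\le j<n$, let
$$\delta_j(x)^2=\sum_{i=j+1}^nx_i^2,\qquad r_j(x)^2=\delta_j(x)^2+\|x_\perp\|^2,\qquad\rho_j(x)=\frac{\delta_j(x)}{r_j(x)},$$
with $0/0=0$. Thus $\rho_j(x)$ is the correlation of $x$ with $v_{j+1},\dots,v_n$ after the first $j$ directions are removed.

Let $1\le k\le n$, $x\in\mathbb R^d$ and $\nu\ge0$. For $i\le k$, define
$$w_i=b_i-x_i-\nu,\qquad m_i=\max_{l\le i}w_l,\qquad P=(m_k)_+,$$
$$p_i=\tfrac12(m_i+P)_+-\tfrac12(m_{i-1}+P)_+,$$
with $m_0=-\infty$. Then $p\ge0$ and $\sum_ip_i=P$.

Let $h$ be obtained from $x/(1+2\nu)$ by clipping its coordinates along $v_1,\dots,v_k$ to $[-\gamma,\gamma]$. This is a projection onto a closed convex set.

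The *budget* $\Gamma_k(\nu)=P+\|h\|^2$ is continuous and nonincreasing in $\nu$, and tends to $0$. We take the smallest $\nu\ge0$ with $\Gamma_k(\nu)\le1$ and define
$$F_k(x)=h-\sum_{i\le k}p_iv_i .$$
This $\nu$ is *admissible*, by which we mean that $\nu\ge0$, $\Gamma_k(\nu)\le1$ and $\nu(1-\Gamma_k(\nu))=0$.

The operator $F_k$ depends only on $v_1,\dots,v_k$. We set $F_0=0$ and $F=F_n$.

**Lemma B.1.** *Every $F_k$ is $\frac12$-cocoercive and bounded by $5/4$. All admissible $\nu$ give the same value $F_k(x)$. The operator $F$ has a zero of norm at most $\frac94\sqrt n$.*

**Lemma B.2.** *Let $0\le j<n$.*

*(i) If $\|F(x)\|\le1/(2\sqrt n)$, then $\delta_j(x)\ge\sqrt{n-j}$ and $\rho_j(x)\ge1/2$.*

*(ii) If $\rho_j(x)\le1/10$, there is $z$ with $\|z\|\le3\sqrt n$ and $\langle F(z),x-z\rangle\ge1/50$.*

The next lemma is the key property. Its bound does not depend on $\|x\|$.

**Lemma B.3.** *For all $0\le j<n$ and $x\in\mathbb R^d$,*
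$$\|F(x)-F_{j+1}(x)\|\le28\,\rho_j(x)\,\mathbf 1\{\rho_j(x)>\beta\}.$$

Let $N_l$ be the number of chains $u_1\prec\dots\prec u_l$ of calls, with $N_0=1$. Set $Z(q)=\sum_lN_lq^l$ for $q>0$.

**Lemma B.4.** *Let $n$ be even, with $n/2\ge\log_2Z(q)+9$, and let $d\ge6\cdot10^4n^3$. Draw $(v_1,\dots,v_n)$ uniformly among orthonormal families. Suppose that a one-point algorithm receives the replies $F(x)+\zeta$, with independent $\zeta\sim\mathcal N(0,\varsigma^2I/d)$ and $\varsigma\ge112/\sqrt q$. Then $\rho_{n/2-1}(\hat x)\le1/10$ with probability at least $1/2$.*

### B.2 Proof of Lemma B.1

Let $B$ be the $k\times k$ matrix with $B_{il}=1$ for $l\le i$ and $B_{il}=-1$ for $l>i$. Then $B+B^\top=2I$, and
$$(Bp)_i=2\sum_{l\le i}p_l-P=(m_i+P)_+-P\ge m_i\ge w_i .$$
If $p_i>0$, then $m_i+P>0$ and $m_i>m_{i-1}$, so both inequalities are equalities. Hence
$$p\ge0,\qquad Bp\ge w,\qquad\langle p,Bp-w\rangle=0. \tag{6}$$
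If $(p,w)$ and $(p',w')$ both satisfy (6), then $\langle p-p',(Bp-w)-(Bp'-w')\rangle\le0$. That is,
$$\|p-p'\|^2\le\langle p-p',w-w'\rangle. \tag{7}$$
In particular, (6) determines $p$ from $w$.

Take two points $x,x'$ with admissible $\nu,\nu'$. The projection inequality gives $\langle(1+2\nu)h-x,h'-h\rangle\ge0$. Since $2\langle h,h'-h\rangle\le\|h'\|^2-\|h\|^2$, we get
$$\langle h-x,h'-h\rangle+\nu(\|h'\|^2-\|h\|^2)\ge0 .$$
We add this inequality, its counterpart with the two points exchanged, and (7):
$$\|p-p'\|^2+\|h-h'\|^2\le\Big\langle h-h'-\sum_i(p_i-p_i')v_i,\;x-x'\Big\rangle-(\nu-\nu')(\Gamma-\Gamma'),$$
where $\Gamma,\Gamma'$ are the two budgets. By admissibility,
$$(\nu-\nu')(\Gamma-\Gamma')=\nu(1-\Gamma')+\nu'(1-\Gamma)\ge0 .$$
Taking $x=x'$ shows that $(p,h)$ does not depend on the admissible $\nu$. In general, the left-hand side is at least $\frac12\|F_k(x)-F_k(x')\|^2$, which proves cocoercivity. Moreover, $\|F_k(x)\|\le P+\sqrt{1-P}\le5/4$.

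Finally, let $x^\circ=\sum_i\big(b_i-\gamma(2i-n)\big)v_i$. Its coordinates lie in $[3/2,9/4]$. For $k=n$ and $\nu=0$, we have $w=B(\gamma\mathbf 1)$. So $p=\gamma\mathbf 1$ by (6), and $h=\gamma\sum_iv_i$. The budget is $\frac14+\frac1{16n}\le1$, hence $F(x^\circ)=0$. ∎

### B.3 Proof of Lemma B.2

(i) Since $p_i=h_i-\langle F(x),v_i\rangle$ and $|h_i|\le\gamma$,
$$P\le n\gamma+\sqrt n\,\|F(x)\|\le\tfrac34,\qquad\|h\|^2\le n\gamma^2+\|F(x)\|^2\le\tfrac5{16n}<\tfrac14 .$$
The budget is less than $1$, so $\nu=0$. Then $w_i\le P$ gives $x_i\ge b_i-\frac34\ge1$ for every $i$. Also $\|x_\perp\|=\|h_\perp\|\le\|F(x)\|\le\frac12$. Both claims follow.

(ii) Suppose first that $\|x_\perp\|\ge\frac34$. Let $e=x_\perp/\|x_\perp\|$ and $z=x^\circ+e/2$. At $z$, the value $\nu=0$ is admissible and $F(z)=e/2$. Hence $\langle F(z),x-z\rangle\ge\frac18$.

Otherwise, $\delta_j(x)\le\|x_\perp\|/\sqrt{99}\le0.08$. Let $i$ minimize $x_i$, so that $x_i\le x_n\le0.08$. Define $z$ by $z_i=b_i-\frac34$, $z_l=b_l+\frac34$ for $l\ne i$, and $z_\perp=0$. At $z$, the value $\nu=0$ is admissible and $F(z)=\gamma\sum_lv_l-\frac34v_i$. Therefore
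$$\langle F(z),x-z\rangle\ge\tfrac14\big(x_i-\tfrac{11}4\big)+\tfrac34(1-x_i)=\tfrac1{16}-\tfrac{x_i}2\ge\tfrac1{50}.$$
In both cases $\|z\|\le3\sqrt n$. ∎

### B.4 Proof of Lemma B.3

Write $k=j+1$ and $(\delta,r,\rho)=(\delta_j(x),r_j(x),\rho_j(x))$. If $\rho>1/10$, the difference is at most $5/2\le25\rho$. So we assume that $\rho\le1/10$.

Let $\nu,p,h$ be the quantities defining $F_k(x)$, and set $\alpha=1/(1+2\nu)$. We have $\alpha\|x_\perp\|\le\|h\|\le1$ and $\|x_\perp\|\ge0.99r$. Hence
$$\alpha\delta\le2\rho,\qquad\nu\ge(0.99r-1)/2. \tag{8}$$

Let $\tilde p,\tilde h$ be the quantities given by the construction with all $n$ directions, at the same $x$ and the same $\nu$. Pad $p$ with zeros. By (6), $\tilde p=p$ provided that $w_i\le P$ for all $i>k$. Since $P\ge\max(0,w_k)$, this holds in each of two situations:

- If $r\ge7$, then $w_i\le2+r/10-(0.99r-1)/2\le0$.
- If $2\delta\le\gamma$, then $w_i\le w_k-\gamma+2\delta\le w_k$.

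The vector $\tilde h$ is obtained from $h$ by clipping the coordinates $\alpha x_i$ with $i>k$. So, by (8),
$$\|\tilde h-h\|\le2\rho,\qquad0\le\|h\|^2-\|\tilde h\|^2\le4\rho^2. \tag{9}$$

*Case 1: $\rho\le\beta$.* Either $r\ge7$ or $2\delta\le14\beta=\gamma$, so $\tilde p=p$. Also $\alpha\delta\le\gamma$, so $\tilde h=h$. Thus $\nu$ is admissible for $F$, and $F(x)=F_k(x)$.

*Case 2: $r<7$.* The point $x'=x-\sum_{i>j}x_iv_i$ has $\rho_j(x')=0$. By Case 1, $F(x')=F_k(x')$. Both operators are 2-Lipschitz continuous, so $\|F(x)-F_k(x)\|\le4\delta\le28\rho$.

*Case 3: $r\ge7$.* Here $\tilde p=p$, and (9) gives
$$\Gamma_k(\nu)-4\rho^2\le\Gamma_n(\nu)\le\Gamma_k(\nu)\le1 .$$
Let $\nu',p',h'$ define $F(x)$. By minimality, $\nu'\le\nu$. If $\nu'<\nu$, then $\nu>0$ and $\Gamma_k(\nu)=1$. So in all cases $\Gamma_n(\nu')-\Gamma_n(\nu)\le4\rho^2$.

We now use the monotonicity of the construction in $\nu$. The number $2p_i$ is the length of
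$$(m_{i-1}+\nu,\;m_i+\nu]\cap[\nu-P,\infty).$$
The first interval does not depend on $\nu$, and $\nu-P$ increases with $\nu$. Hence $p'\ge\tilde p$ coordinatewise. In an orthonormal basis extending $(v_i)$, each coordinate of $h'$ has the sign of the corresponding coordinate of $\tilde h$ and is at least as large in absolute value. Therefore
$$\|p'-\tilde p\|_1+\|h'-\tilde h\|^2\le\Gamma_n(\nu')-\Gamma_n(\nu)\le4\rho^2 .$$
With (9), we obtain $\|F(x)-F_k(x)\|\le4\rho^2+2\rho+2\rho\le5\rho$. ∎

### B.5 Proof of Lemma B.4

We treat the output as a last query, preceded by all the calls. Let $x^t$ be the query of $t$, and set
$$\phi_j=\rho_j^2\,\mathbf 1\{\rho_j>\beta\},\qquad\psi_j(t)=\mathbb E\,\phi_j(x^t),\qquad\psi_{-1}(t)=1 .$$

Fix $t$ and $0\le j<n$. Let $\mathbb P$ be the joint law of $(v_i)_{i\le n}$, the seed, and the replies to the calls $u\prec t$. Let $\mathbb Q$ be the same law when the replies are generated with $F_j$ in place of $F$.

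Since $\prec$ is transitive, every query $x^u$ with $u\prec t$ is a function of the seed and of earlier replies in this set. We apply the chain rule along a linear extension of $\prec$. With the formula for the divergence between two Gaussian laws, this gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac d{2\varsigma^2}\sum_{u\prec t}\mathbb E\|F(x^u)-F_j(x^u)\|^2\le\frac{28^2d}{2\varsigma^2}\sum_{u\prec t}\psi_{j-1}(u).$$
The inequality is Lemma B.3 for $j\ge1$, and follows from $\|F\|\le5/4$ for $j=0$.

Under $\mathbb Q$, conditionally on $v_1,\dots,v_j$, the query $x^t$ is independent of $v_{j+1},\dots,v_n$. These vectors span a uniformly random subspace of $\{v_1,\dots,v_j\}^\perp$. By (4), $\beta=1/(56n)$ and the assumption on $d$,
$$\mathbb E_{\mathbb Q}\,e^{d\phi_j(x^t)/16}\le1+e^{-d\beta^2/16}\,\mathbb E_{\mathbb Q}\,e^{d\rho_j(x^t)^2/8}\le1+2^{n/2}e^{-d\beta^2/16}\le1+2^{-n}.$$
We apply (3) with $X=d\phi_j(x^t)/16$. Since $8\cdot28^2/\varsigma^2\le q/2$,
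$$\psi_j(t)\le\frac q2\sum_{u\prec t}\psi_{j-1}(u)+2^{-n}.$$
Unrolling this recursion from the output yields
$$\mathbb E\,\phi_j(\hat x)\le(q/2)^{j+1}N_{j+1}+2^{-n}\sum_{l=0}^j(q/2)^lN_l\le\big(2^{-j-1}+2^{-n}\big)Z(q).$$
For $j=n/2-1$, the right-hand side is at most $2^{-8}$. By Markov's inequality, $\rho_j(\hat x)>1/10$ has probability at most $100/256$. ∎

### B.6 Proof of Theorem 2.1

A chain meets each round either in the empty set or in a nonempty set of calls of one machine. So, with $q=\Lambda/K$,
$$Z(q)=\big(1+M((1+q)^K-1)\big)^R\le(Me^{qK})^R\le2^{3\Lambda R}.$$
We choose
$$n=2\lceil3\Lambda R\rceil+18\le26\Lambda R,\qquad a=\frac D{3\sqrt n},\qquad\theta=\min\Big\{1,\frac{\sigma\sqrt q}{112\,a}\Big\},$$
and define
$$\mathcal T(x)=x-\theta a\,F(x/a). \tag{10}$$
By Lemma B.1 and (1), $\mathcal T$ is nonexpansive and has a fixed point of norm at most $D$.

Observing $\mathcal T(x)+\xi$ is equivalent to observing $F(x/a)$ with Gaussian noise of level $\sigma/(\theta a)\ge112/\sqrt q$. The function $\rho_j$ is invariant under scaling, so Lemma B.4 applies. By averaging, there is a fixed family $(v_i)$ for which $\rho_{n/2-1}(\hat x)\le1/10$ with probability at least $1/2$.

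On this event, Lemma B.2(i) gives
$$\|G(\hat x)\|>\frac{\theta a}{2\sqrt n}=\min\Big\{\frac D{6n},\frac{\sigma}{224}\sqrt{\frac qn}\Big\}\ge\varepsilon. \tag{11}$$
By Lemma B.2(ii), the gap is at least $\frac{\theta a^2}{50}=\frac{\theta a}{2\sqrt n}\cdot\frac D{75}\ge\frac{\varepsilon D}{75}$. ∎

### B.7 Proof of Theorem 2.5

Let $D'=\min\{D,\kappa\sigma/(2400\sqrt{KR})\}$. Build $\mathcal T$ as in Section B.6 with $D'$ in place of $D$, and consider the contraction $(1-1/\kappa)\mathcal T$. Its Gaussian oracle is equivalent to one for $\mathcal T$ with a higher noise level. So Lemma B.4 still applies: for some family $(v_i)$ and $j=n/2-1$, we have $\rho_j(\hat x)\le1/10$ with probability at least $1/2$.

The fixed point $y$ of the contraction satisfies $G(y)=-y/(\kappa-1)$. Monotonicity of $G$ gives $\langle y,y-x^\star\rangle\le0$, hence $\|y\|\le D'$. By the assumptions and the last inequality in (11),
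$$\|G(y)\|\le\frac{2D'}\kappa\le\frac1{1200}\min\Big\{\frac{D'}{\Lambda R},\frac\sigma{\sqrt{KR}}\Big\}\le\frac{\theta a}{2\sqrt n}.$$
Lemma B.2(i) then gives $\delta_j(y)\ge a\sqrt{n/2}=D'/\sqrt{18}$ and $r_j(y)\le2\delta_j(y)$.

Let $\Delta=\|\hat x-y\|$. On the event above,
$$\delta_j(y)-\Delta\le\delta_j(\hat x)\le\tfrac1{10}r_j(\hat x)\le\tfrac1{10}\big(2\delta_j(y)+\Delta\big).$$
So $\Delta\ge\frac8{11}\delta_j(y)\ge D'/6$. ∎

### B.8 Proof of the lower bounds in Theorems 2.2 and 3.1

In view of Theorem 2.1, it suffices to prove the lower bound $c\,\varepsilon_2$ for two-point calls under Gaussian noise. We treat its two terms separately.

*The term $D/(KR)$.* For deterministic sequential methods this bound is known (Park & Ryu, 2022). For randomized parallel methods, we may give the algorithm exact replies, since it can add the noise itself. Use (10) with $n=KR+1$, $a=D/(3\sqrt n)$, $\theta=1$ and a uniformly random family $(v_i)$.

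Consider a reference run in which the $k$-th call of each machine, for $1\le k\le KR$, is answered with $F_k$ in place of $F$. In this run, a point queried in a $k$-th call depends only on the seed and $v_1,\dots,v_{k-1}$. The same holds for the output, with $k=n$. By (4), each of these $2MKR+1$ points has $\rho_{k-1}>\beta$ with probability at most $2^{n/2}e^{-d\beta^2/8}$.

For $d$ large enough, none of these events occurs with probability at least $1/2$. Then, by Lemma B.3 and induction on $k$, the true run coincides with the reference run. Lemma B.2(i) gives $\|G(\hat x)\|>D/(6n)\ge D/(12KR)$.

*The statistical term.* Let $d=1$ and $\mathcal T\equiv\pm a$, where $a=\min\{D,\sigma/(2\sqrt{MKR})\}$. The divergence between the two laws of the replies is $2MKRa^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Hence $\mathbb E_+|\hat x-a|+\mathbb E_-|\hat x+a|\ge a$. ∎

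## C Analysis of Algorithms 1 and 2

For $s\ge1$, the operator $G_s$ equals $G+\lambda_s\mathrm{Id}$ up to a constant, with $0<\lambda_s\le1$. Let $y_s$ be its zero, let $y_0=x^\star$, and set $\Delta_s=\|z_s-y_s\|$.

**Lemma C.1.** *We have $\|z_{s-1}-y_s\|\le\Delta_{s-1}$ for $1\le s\le S$, and*
$$\|G(z_S)\|\le\lambda_1D+2\sum_{s=1}^S\lambda_s\Delta_s .$$

*Proof.* We have $G_{s-1}(y_s)=(\lambda_s-\lambda_{s-1})(z_{s-1}-y_s)$ and $G_{s-1}(y_{s-1})=0$. By monotonicity, $\langle z_{s-1}-y_s,y_s-y_{s-1}\rangle\ge0$. So both $\|z_{s-1}-y_s\|$ and $\|y_s-y_{s-1}\|$ are at most $\Delta_{s-1}$. Hence
$$\|G(y_S)\|\le\sum_{s=1}^S(\lambda_s-\lambda_{s-1})\|y_S-z_{s-1}\|\le\sum_{s=1}^S(\lambda_s-\lambda_{s-1})\sum_{l=s}^S\Delta_{l-1}=\sum_{l=1}^S\lambda_l\Delta_{l-1}.$$
We conclude with $\|G(z_S)\|\le\|G(y_S)\|+2\Delta_S$, $\Delta_0\le D$ and $\lambda_S=1$. ∎

### C.1 Proof of the upper bound in Theorem 2.2

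Suppose that $J\le KR$ sequential evaluations of $G$ with variance $\varsigma^2$ are available, and set $N=\lfloor J/\ell\rfloor$. If $N<32$, we return $0$, whose residual is at most $2D\le64D\ell/J$.

Otherwise, let $S$ be the largest integer with $2^{1-S}N\ge32$. Then $1\le S\le\ell$ and $\lambda_1<64/N$. By (1),
$$\|G_s(x)\|^2\le2\|G(x)-G(y_s)\|^2+2\lambda_s^2\|x-y_s\|^2\le4\langle G_s(x),x-y_s\rangle .$$
So we can compute $z_s$ by $N$ steps of the iteration in Technical Lemma 1.

Set $u_s=\lambda_s\|\Delta_s\|_{L^2}$ for $s\ge1$, and $u_0=\lambda_1D/2$. Technical Lemma 1 and Lemma C.1 give $u_s\le\frac12u_{s-1}+2\varsigma/\sqrt N$. Therefore
$$\|G(z_S)\|_{L^2}\le2\lambda_1D+\frac{8S\varsigma}{\sqrt N}\le C\Big(\frac{D\ell}J+\frac{\varsigma\,\ell^{3/2}}{\sqrt J}\Big).$$

One machine provides $(J,\varsigma)=(KR,\sigma)$. Minibatching provides $(J,\varsigma)=(R,\sigma/\sqrt{MK})$. The smallest of these two bounds and $2D$ is at most $C\ell^{3/2}\varepsilon_1$. ∎

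### C.2 Proof of the upper bound in Theorem 3.1

For $\lambda>0$, define the metric
$$d_\lambda(x,y)=\Big(\tfrac\lambda2\,\mathbb E\|G_\xi(x)-G_\xi(y)\|^2+\lambda^2\|x-y\|^2\Big)^{1/2}.$$
It satisfies $d_{2\lambda}\le2d_\lambda$. Let $\lambda=\lambda_s$. Applying (1) to each $G_\xi$ gives
$$d_\lambda(x,y)^2\le\lambda\langle G_s(x)-G_s(y),x-y\rangle, \tag{12}$$
and consequently
$$\lambda\|x-y\|\le d_\lambda(x,y)\le\|G_s(x)-G_s(y)\|. \tag{13}$$

*One epoch.* Suppose that $\lambda N\ge144^2$, and condition on everything up to the computation of $\bar g$. The direction $g_\xi(x)$ used in Algorithm 2 is an unbiased estimate of $G_s(x)+\bar g-G(z)$. Let $\tilde y$ be the zero of this operator. Since $\lambda\le1$ and $g_\xi(\tilde y)$ is centered,
$$\mathbb E\|g_\xi(x)-g_\xi(\tilde y)\|^2\le\tfrac4\lambda d_\lambda(x,\tilde y)^2,$$
$$\mathbb E\|g_\xi(\tilde y)\|^2\le\mathbb E\|G_\xi(\tilde y)-G_\xi(z)\|^2\le\tfrac2\lambda d_\lambda(z,\tilde y)^2 .$$
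With (12) and $\eta=1/288$, we obtain
$$\mathbb E\|x^{k+1}-\tilde y\|^2\le\mathbb E\|x^k-\tilde y\|^2-\frac{2\eta-8\eta^2}\lambda\,\mathbb E\,d_\lambda(x^k,\tilde y)^2+\frac{4\eta^2}\lambda\,d_\lambda(z,\tilde y)^2 .$$
We sum over $k$ and use $2\eta-8\eta^2\ge\eta$. The returned point $z^+$ satisfies
$$\mathbb E\,d_\lambda(z^+,\tilde y)^2\le\Big(\frac1{\eta\lambda N}+4\eta\Big)d_\lambda(z,\tilde y)^2\le\frac1{36}\,d_\lambda(z,\tilde y)^2 .$$
By (13), $d_\lambda(\tilde y,y_s)\le\|\bar g-G(z)\|$, whose $L^2$ norm is at most $\varsigma:=\sigma/\sqrt{MN}$. The triangle inequality gives
$$\|d_\lambda(z^+,y_s)\|_{L^2}\le\tfrac16\|d_\lambda(z,y_s)\|_{L^2}+2\varsigma. \tag{14}$$

*The whole algorithm.* Let $N=K\lfloor R/(4\ell)\rfloor\ge KR/(8\ell)$. If $N<144^2$, we return $0$, whose residual is at most $2D\le CD\ell/(KR)$.

Otherwise, let $S\le\ell$ be the largest integer with $2^{1-S}N\ge144^2$. We run $S$ epochs in stage $1$ and one epoch in each later stage. An epoch takes $2\lfloor R/(4\ell)\rfloor$ rounds, so at most $R$ rounds are used.

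Set $u_s=\|d_{\lambda_s}(z_s,y_s)\|_{L^2}$. By (13), $d_{\lambda_1}(0,y_1)\le\|G(0)\|\le2D$. So (14) gives
$$u_1\le2D\,6^{-S}+3\varsigma\le\lambda_1D+3\varsigma .$$
For $s\ge2$, we have $\|G_s(y_{s-1})\|=\lambda_{s-1}\Delta_{s-1}$. By (13),
$$d_{\lambda_s}(z_{s-1},y_s)\le2d_{\lambda_{s-1}}(z_{s-1},y_{s-1})+\lambda_{s-1}\Delta_{s-1}\le3d_{\lambda_{s-1}}(z_{s-1},y_{s-1}).$$
Hence $u_s\le\frac12u_{s-1}+2\varsigma$. Since $\lambda_s\|\Delta_s\|_{L^2}\le u_s$, Lemma C.1 yields
$$\|G(z_S)\|_{L^2}\le5\lambda_1D+12S\varsigma\le C\Big(\frac{D\ell}{KR}+\frac{\sigma\ell^{3/2}}{\sqrt{MKR}}\Big).$$
If $\sigma/\sqrt{MKR}>D$, we return $0$ instead. ∎

## D Analysis of Algorithm 3: Proof of Theorem 4.1

*The smoothed function.* Set $\tau=\eta/(2d)$ and
$$U_y(x)=\frac1\tau\Big(f(x)+\frac{\|x-y\|^2}{2\omega}\Big),\qquad\varphi(y)=-\tau\log\int\frac{e^{-U_y(x)}}{(2\pi\tau\omega)^{d/2}}\,dx .$$
Let $\pi_y$ be the probability measure proportional to $e^{-U_y}$, and let $\mu(y)$ be its mean. The function $\varphi$ is convex by Prékopa's theorem. Differentiating gives
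$$\nabla\varphi(y)=\frac{y-\mu(y)}\omega,\qquad\nabla^2\varphi(y)=\frac I\omega-\frac{\mathrm{Cov}(\pi_y)}{\tau\omega^2}\preceq\frac I\omega .$$

By the Gibbs variational principle, $\varphi(y)$ is the minimum over $\pi$ of $\mathbb E_\pi f+\tau\,\mathrm{KL}(\pi\|\mathcal N(y,\tau\omega I))$, and this minimum is attained at $\pi_y$. Jensen's inequality, and the choice $\pi=\mathcal N(x^\star,\tau I)$ at $y=x^\star$, give respectively
$$f(\mu(y))\le\varphi(y),\qquad\varphi(x^\star)\le\min f+\tfrac\eta4(1+\log\omega). \tag{15}$$

*One round.* We use Theorem 1 of Dalalyan & Karagulyan (2019). If $U$ is $m$-strongly convex and $L$-smooth and $t\le2/(m+L)$, the law $\nu_K$ after $K$ steps $x\leftarrow x-t\nabla U(x)+\mathcal N(0,2tI)$ satisfies
$$W_2(\nu_K,\pi)\le(1-mt)^KW_2(\nu_0,\pi)+1.65\,(L/m)\sqrt{td},$$
where $\pi\propto e^{-U}$ and $W_2$ is the Wasserstein distance.

The local steps are exactly this iteration, with $U=U_y$, $t=\eta\tau$, $m=1/(\omega\tau)$ and $L/m=1+\omega$. The stepsize condition holds because $\eta\le1/2$ and $\omega\ge1$.

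Let $\|y\|\le1$. The minimizer $\mathrm{prox}_{\omega f}(y)$ of $U_y$ is within distance $\|y-x^\star\|\le2$ of $y$. Integration by parts bounds the second moment of $\pi_y$ around this minimizer by $d/m=\eta\omega/2\le1$. So $W_2(\nu_0,\pi_y)\le3$. Since $mtK=3\log R$,
$$\|\mathbb E\,\bar x(y)-\mu(y)\|\le3R^{-3}+3\omega\eta .$$
The deterministic part of a local step is $(1-\eta/\omega)$-Lipschitz continuous. So the final point of each machine has variance at most $\eta^2\sum_{k\ge0}(1-\eta/\omega)^{2k}\le\eta\omega$.

Let $e(y)=(\mu(y)-\bar x(y))/\omega$, so that $(y-\bar x(y))/\omega=\nabla\varphi(y)+e(y)$. The machines are independent, hence
$$\|\mathbb E\,e(y)\|\le C\eta,\qquad\mathbb E\|e(y)\|^2\le C\eta^2+\frac\eta{\omega M}\le CR^{-4}\log R. \tag{16}$$

*The server.* We follow the analysis of accelerated stochastic approximation (Lan, 2012), keeping track of the bias. All the points $y_r,z_r,\bar z_r$ lie in the unit ball. Let $e_r=e(y_r)$ and
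$$E_r=\tfrac{r(r+1)}2\big(\varphi(\bar z_r)-\varphi(x^\star)\big).$$
Smoothness and convexity of $\varphi$ give
$$E_r-E_{r-1}\le r\langle\nabla\varphi(y_r),z_r-x^\star\rangle+\tfrac1\omega\|z_r-z_{r-1}\|^2 .$$
The projection step gives
$$r\langle\nabla\varphi(y_r)+e_r,z_r-x^\star\rangle\le\tfrac2\omega\big(\|z_{r-1}-x^\star\|^2-\|z_r-x^\star\|^2-\|z_r-z_{r-1}\|^2\big).$$
Combining these with Young's inequality,
$$E_r-E_{r-1}\le\tfrac2\omega\big(\|z_{r-1}-x^\star\|^2-\|z_r-x^\star\|^2\big)+\tfrac{\omega r^2}4\|e_r\|^2-r\langle e_r,z_{r-1}-x^\star\rangle .$$
We sum over $r$ and apply (16) conditionally on the past:
$$\mathbb E\,\varphi(\bar z_{R-1})-\varphi(x^\star)\le C\Big(\frac1{\omega R^2}+\omega R^{-3}\log R+\eta\Big)\le CR^{-5/2}\log R .$$
By (15), the point $\bar\mu=\mu(\bar z_{R-1})$ satisfies $\mathbb Ef(\bar\mu)-\min f\le CR^{-5/2}\log^2R$.

Finally, smoothness of $f$ and $\|\nabla f\|^2\le2(f-\min f)$ give
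$$f(\hat x)-\min f\le2\big(f(\bar\mu)-\min f\big)+\|\hat x-\bar\mu\|^2 .$$
By (16), $\mathbb E\|\hat x-\bar\mu\|^2\le C\omega^2R^{-4}\log R=CR^{-3}\log R$. This proves the theorem. ∎
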